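# Stabilized Unlearning: Optimal Exact Deletion under Adaptive Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact unlearning algorithm answers every insertion or deletion with a state distributed as if it had been trained from scratch. Known fast algorithms for convex losses require requests that are independent of their random choices. In this paper we allow requests that depend on everything the algorithm has published or stored. For well-conditioned strongly convex losses with Lipschitz Hessians, we show that excess empirical risk $\epsilon$ on $n$ records costs $\widetilde\Theta(\min\{n,\epsilon^{-1/2}\})$ gradients per request, in the worst case and independently of the dimension. At the statistical accuracy this is $\widetilde\Theta(\sqrt n)$. If the published model must be deterministic, the cost is $\widetilde\Theta(\min\{n,\epsilon^{-1}\})$, so at that accuracy retraining is optimal up to logarithms. Our algorithm stabilizes every loss at its own anchor, and it computes the anchors on an expander.

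## 1 Introduction

Machine unlearning asks for the removal of a record from a trained model at a cost below that of retraining (Cao and Yang, 2015; Ginart et al., 2019). The strongest guarantee is *exact* unlearning: after a request, the state has the same distribution as after training on the current dataset.

Bourtoule et al. (2021) obtain exactness by training separate models on random shards. For convex losses, Ullah et al. (2021) and Ullah and Arora (2023) couple the old run with a run on the new dataset. All of these methods save work by keeping most of their old random choices, so they need requests that are independent of those choices.

A user may well ask for deletion *because* of what the model says. Gupta et al. (2021) showed that such adaptive requests break the guarantee of random sharding. Their repair uses differential privacy and gives only approximate unlearning. Neel et al. (2021) add fresh noise to a deterministic iterate. Their guarantee is also approximate, and their basic method makes a full pass over the data for each request. Other work on approximate unlearning studies its statistical cost (Sekhari et al., 2021; Regehr et al., 2026) and the cost of a single request (Van Waerebeke et al., 2025).

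Can exact unlearning beat retraining when the requests are adaptive, and by how much? We show that it can. For well-conditioned losses with Lipschitz Hessians we determine the optimal dimension-free cost up to a logarithm. Table 1 compares the results.

Our use of anchors resembles the stabilization technique of Ge, Li, Wang and Wang (2019), which was developed for escaping saddle points. They subtract a linear function from the objective so that a chosen anchor becomes exactly stationary. Near the anchor, the noise of SVRG (Johnson and Zhang, 2013) is small, and Lipschitz Hessians make the dynamics almost linear. In unlearning, a single accurate anchor would depend on many records, and deleting one of them would invalidate every stored gradient. We therefore stabilize each loss at a separate anchor that depends on few records. The anchors use no randomness, so a requester learns nothing by inspecting them. Random sampling is needed only for the small stabilized losses, and we can afford to redo it after every request.

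| Algorithm | Losses | Gradients per request | Exact | Adaptive |
|---|---|---|---|---|
| Retraining | either | $\widetilde O(n)$ | ✓ | ✓ |
| Ullah and Arora (2023) | convex | $\widetilde O(\sqrt{nd})$, expected | ✓ | × |
| Theorem 3 | convex | $O(n^{9/11})$ | ✓ | ✓ |
| Theorem 2 | strongly convex | $\widetilde O(n^{2/3})$ | ✓ | ✓ |
| Theorems 2 and 4 | strongly convex, Lipschitz Hessian | $\widetilde\Theta(n^{1/2})$ | ✓ | ✓ |

*Table 1: Smooth losses in dimension $d$ at the statistical accuracy, which is of order $n^{-1/2}$ for convex losses and $n^{-1}$ for strongly convex losses. Ullah and Arora bound the population risk for i.i.d. data. Our bounds concern the empirical risk of arbitrary data.*

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The symbol $\operatorname{avg}$ denotes the uniform average over an index in $[n]$. The notation $O(\cdot)$ hides absolute constants unless stated otherwise. The notations $\widetilde O$ and $\widetilde\Theta$ also hide logarithms and polynomial factors in the parameters $\kappa,\beta$ defined below.

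### 2.2 Changing Finite Sums and Exact Unlearning

A dataset has $n$ slots. Slot $i$ either holds a loss $f_i:\mathbb R^d\to\mathbb R$ or is empty, in which case we put $f_i=0$. We use $S$ both for the dataset and for its set of occupied slots, and we require $|S|\ge n/2$ at all times. A request empties one slot or fills one slot. The objective is
$$F(x)=\frac1{|S|}\sum_{i\in S}f_i(x),$$
with minimizer $x^*$ and excess risk $\mathcal E(x)=F(x)-F(x^*)$.

**Assumption 1.** Every loss is $\mu$-strongly convex and $L$-smooth, and its gradient at the origin has norm at most $G$.

**Assumption 2.** Every loss has a $\rho$-Lipschitz Hessian.

For a target error $\epsilon$ we set
$$\kappa=\frac L\mu,\qquad R=\frac G\mu,\qquad \beta=\frac{\rho G}{\mu^2},\qquad M=\frac{G^2}{\mu\epsilon},$$
and we assume $M\ge2$. Every weighted average of losses has its minimizer within distance $R$ of the origin. The statistical accuracy corresponds to $M=n$.

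An algorithm consists of two procedures, Learn and Update. They know which slots are occupied, and they see the losses only through queries $(i,x)\mapsto(f_i(x),\nabla f_i(x))$. They may toss fair coins, almost surely finitely many per call. The *memory* is everything kept between calls, including the published model $\hat x$.

The algorithm has *cost* $U$ if Update never makes more than $U$ queries. It has *error* $\epsilon$ if the model returned by Learn satisfies $\mathbb E\,\mathcal E(\hat x)\le\epsilon$ on every dataset. A *requester* knows the data, sees every memory produced so far, and chooses the next request.

**Definition 1.** An algorithm is *adaptively exact* if the following holds for every initial dataset and every requester. Conditioned on any sequence of $t$ requests that has positive probability, the memory after these requests has the law of $\mathrm{Learn}(S_t)$, where $S_t$ is the resulting dataset.

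This is the definition of Gupta et al. (2021) with all error parameters equal to zero, applied to the whole memory. For requesters that ignore what they see, it is the definition of Ullah et al. (2021). It implies that the error bound holds after every request. It does not stop a requester from copying information about one record into other slots, a separate concern studied by Chourasia and Shah (2023).

Slots can be replaced by identifiers from a universe of size $N$. Berger et al. (2022) give a deterministic map from multisets of $n$ identifiers to slot assignments under which changing one identifier changes $O(\log n\log(nN))$ slots. With a dummy identifier for empty slots, our upper bounds grow by this factor.

### 2.3 Stabilized Losses

Given an anchor $a_i$ for each slot, let $h_i=\nabla f_i(a_i)$ and $\bar h=\frac1{|S|}\sum_{i\in S}h_i$. The *stabilized loss* is
$$\hat f_i(x)=f_i(x)-\langle h_i,x\rangle .$$
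Its gradient vanishes at $a_i$, so $\|\nabla\hat f_i(x)\|\le L\|x-a_i\|$. Moreover,
$$F(x)=\langle\bar h,x\rangle+\frac1{|S|}\sum_{i\in S}\hat f_i(x).$$
Thus $\nabla\hat f_i(x)+\bar h$, for uniform $i\in S$, is an unbiased estimate of $\nabla F(x)$. It is the SVRG estimate when the anchors coincide. Separate reference points also appear in SAGA (Defazio et al., 2014), where they are past iterates and so depend on the history.

## 3 Our Algorithms: Overlapping Shards and Stabilized Unlearning

We first give a deterministic algorithm with cost $\widetilde O(M)$. We then run it at a much lower accuracy to obtain anchors, and stabilization brings the cost down to $\widetilde O(\sqrt M)$.

### 3.1 Overlapping Shards

Fix an integer $c\ge3$. Let $W$ be the normalized biadjacency matrix of a $c$-regular bipartite Ramanujan graph with $n$ vertices on each side (Appendix E). It is doubly stochastic, and each row and column has at most $c$ nonzero entries. For $v\in[n]$, *shard* $v$ has the objective $F_v=\sum_iW_{vi}f_i$.

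> **Algorithm 1: Overlapping Shards$(c)$**
>
> **Learn.** For each $v$, run $\ell=\lceil4\kappa\ln c\rceil$ steps of gradient descent on $F_v$ from the origin, with step size $1/L$. Store the result $y_v$. Publish $\bar y=\operatorname{avg}_vy_v$.
>
> **Update** (slot $j$ has changed). Recompute $y_v$ from the origin for every $v$ with $W_{vj}>0$. Publish the new $\bar y$.

Averaging over disjoint shards of i.i.d. data was analyzed by Zhang et al. (2013). Here the data are chosen by someone who knows the shards, and the overlap takes the place of independence. Raviv et al. (2018) used expanders to distribute data in gradient coding.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is deterministic and adaptively exact. It has cost $O(\kappa c^2\log c)$ and error*
$$O\Big(\kappa^3(\sqrt\kappa+\beta)^2\frac{G^2}{\mu c^2}\Big).$$
*In particular, it reaches error $\epsilon$ at cost $\widetilde O(M)$.*

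### 3.2 Stabilized Unlearning

The point $\bar y$ depends on every record, so it cannot serve as an anchor. Each slot instead averages only $c$ of the shard models.

> **Algorithm 2: Stabilized Unlearning$(c,m)$**
>
> **Learn.** Compute the $y_v$ and $\bar y$ as in Algorithm 1. Store $a_i=\sum_vW_{iv}y_v$ and $h_i=\nabla f_i(a_i)$ for all $i$, together with $\bar h$. Call Publish.
>
> **Update** (slot $j$ has changed). Recompute the affected $y_v$ as in Algorithm 1. Recompute $h_j$ and all pairs $(a_i,h_i)$ that involve an affected $y_v$. Update $\bar y$ and $\bar h$. Call Publish.
>
> **Publish.**
> 1. Set $x_0=\bar y$ and $t_0=8\kappa$.
> 2. For $t=0,\dots,m-1$, draw $i\in S$ uniformly with fresh coins and set
> $$x_{t+1}=x_t-\eta_t\big(\nabla\hat f_i(x_t)+\bar h\big),\qquad \eta_t=\frac2{\mu(t+t_0)} .$$
> 3. Publish the average $\hat x$ of $x_0,\dots,x_{m-1}$ with weights proportional to $t+t_0-1$. Erase the coins, the iterates and the previous model.

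**Theorem 2.** *Under Assumption 1, Algorithm 2 is adaptively exact. It has cost $O(\kappa c^2\log c+m)$ and error $O(\kappa^3G^2/(\mu cm))$. If Assumption 2 also holds, the error is*
$$O\Big(\kappa^4(\sqrt\kappa+\beta)^2\frac{G^2}{\mu c^2m}\Big).$$
*In particular, it reaches error $\epsilon$ at cost $\widetilde O(M^{2/3})$ under Assumption 1, and at cost $\widetilde O(\sqrt M)$ under both assumptions.*

Learn is called once and makes $\widetilde O(nc+m)$ queries. If every average is kept in a fixed binary tree of partial sums, the number of vector operations per request exceeds the cost bound by only a logarithmic factor.

A variant of the algorithm also beats retraining without strong convexity.

**Theorem 3.** *Suppose the losses are convex and $L$-smooth on $\mathbb R^d$, and have gradients of norm at most $G$ on a closed convex set $\mathcal X$ of diameter $D$. For minimization over $\mathcal X$ and $\epsilon\le1$, there is an adaptively exact algorithm with error $\epsilon$ and cost $O(\epsilon^{-18/11})$. The constant depends only on $L,G,D$.*

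### 3.3 Matching Lower Bounds

**Theorem 4.** *Let $n,U,Q$ be positive integers with $U\le n/32$, and let $L\ge3\mu$. There is a dimension $d$ in which the following holds, already for quadratic losses satisfying Assumption 1. Consider an algorithm with cost $U$ and error $\epsilon$ whose procedure Learn makes at most $Q$ queries.*

1. *If it is adaptively exact, then $\epsilon\ge2^{-29}G^2/(\mu U^2)$.*
2. *If its published model is always a fixed function of the current dataset, then $\epsilon\ge2^{-24}G^2/(\mu U)$. This part puts no condition on the rest of the memory.*

Retraining by gradient descent is deterministic and costs $\widetilde O(n)$. So under Assumptions 1 and 2, with $\kappa\ge3$ and $\beta$ fixed, the optimal dimension-free cost is $\widetilde\Theta(\min\{n,\sqrt M\})$. With a deterministic model it is $\widetilde\Theta(\min\{n,M\})$. No amount of initial training helps, as long as that amount is independent of $d$.

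The dimension in our proof is doubly exponential in $U$. Some growth is necessary, because $d+1$ queries determine a quadratic.

## 4 Overview of Proof Techniques

Both algorithms are exact by construction, so the work lies in bounding their error on every dataset. We show that the anchors have mean squared error of order $1/c^2$, and that Publish gains a further factor $1/m$. We then explain why no algorithm can improve on this product.

### 4.1 Locating the Anchors

The vectors $\nabla f_i(x^*)$ sum to zero. Expansion forces their shard averages to be small for any choice of losses, and strong convex shards then have minimizers near $x^*$.

**Lemma 1.** *Under Assumption 1,*
$$\operatorname{avg}_v\|y_v-x^*\|^2\le\frac{700\kappa R^2}c,\qquad \operatorname{avg}_v\|\nabla F_v(y_v)\|\le\frac{17G}c .$$

Under Assumption 2 the shard errors cancel to first order. Two terms remain. One is quadratic in the shard error. The other is the product of the shard error and the deviation of the shard's Hessian, and expansion controls both of these factors.

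**Lemma 2.** *Let $r^2=\operatorname{avg}_i\|a_i-x^*\|^2$. Then $\|\bar y-x^*\|\le r$. Under Assumption 1, $r^2\le700\kappa R^2/c$. Under both assumptions, $r=O\big(\kappa(\sqrt\kappa+\beta)R/c\big)$.*

Both lemmas are proved in Appendix A.

### 4.2 Exploiting Fresh Randomness

At $x^*$ the stabilized gradients have size about $Lr$, whereas the original gradients have size about $G$. This lowers the noise level of the stochastic phase.

**Lemma 3.** *Under Assumption 1, Publish satisfies $\mathbb E\,\mathcal E(\hat x)\le80L^2r^2/(\mu m)$.*

The proof is in Appendix B.

### 4.3 Hiding Losses from the Memory

Call a memory *possible* for $S$ if $\mathrm{Learn}(S)$ returns it with positive probability. A requester can wait for any possible memory, however unlikely it is, and this has a strong consequence.

**Lemma 4.** *Consider an adaptively exact algorithm, and let $\tau$ be possible for $S$. If Update is run from $\tau$ on a fixed nonempty sequence of requests leading to $S'$, then the final memory has the law of $\mathrm{Learn}(S')$.*

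The hard dataset has $K=2U$ blocks of about $n/K$ losses, up to a constant factor. Block $k$ moves the minimizer by about $1/K$ along its own direction $p_k$. Suppose this block is inserted last. Before it arrives, the algorithm does not know $p_k$. While it arrives, the algorithm can revisit only a small fraction of the other losses. We can therefore change how the remaining losses respond to $p_k$ without changing the final memory.

One such change moves the minimizer by only about $1/K$. But exactness prevents the memory from recording which block came last, so the argument can be repeated for each block in turn. The $K$ changes are orthogonal, and together they have size about $K^{-1/2}$.

**Lemma 5 (informal).** *A single memory is possible for a large family of datasets. In each of them a constant fraction of the losses carry hidden gradients of size $\Omega(U^{-1/2})$ near the minimizer.*

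We spread these gradients over $16U$ secret directions and issue one more request. The algorithm can discover only $U$ of the directions, so its squared error is $\Omega(U^{-2})$. The construction is a resisting oracle in the style of Nemirovski and Yudin (1983). Its use of many histories for one state is related to the canonical representations of Hartline et al. (2005). Appendix C contains the precise statement and the proofs.

### 4.4 Proof of Main Theorems

*Exactness.* Update recomputes every stored quantity whose inputs have changed. By induction, the memory apart from $\hat x$ is always the same deterministic function of the current dataset that Learn computes. The coins of Publish are tossed after the request has been chosen. They are therefore independent of all requests so far, and Definition 1 holds.

*Cost.* A request affects at most $c$ shards, each of which needs at most $c\ell$ queries. These shards affect at most $c^2$ anchors. Publish makes $m$ queries. The total is at most $c^2\ell+c^2+1+m$, and Algorithm 1 pays only the first term.

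*Error.* Theorem 1 follows from Lemma 2 and $\mathcal E(\bar y)\le Lr^2/2$, with $c$ of order $\sqrt M$. Theorem 2 follows from Lemmas 2 and 3. For its last sentence take $m=c^2$, with $c$ of order $M^{1/3}$ or $M^{1/4}$ respectively. ∎

Theorem 4 is proved in Appendix C and Theorem 3 in Appendix D.

## 5 Conclusion

Exact unlearning can be faster than retraining even when the requester sees the entire memory. For well-conditioned losses with Lipschitz Hessians, the optimal dimension-free cost at the statistical accuracy is $\widetilde\Theta(\sqrt n)$, and it cannot be reached with a deterministic model. Stabilization gives the saving by separating the objective into a linear part that is stored and a small remainder that is resampled.

Several questions remain. Without Assumption 2 the exponent of $M$ lies between $1/2$ and $2/3$. We have not optimized the dependence on $\kappa$ and $\beta$, and we do not claim that Theorem 3 is tight. Theorem 4 concerns worst-case cost with both insertions and deletions. Its first part does not cover requesters that see only the published models.

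## References

- A. Berger, W. Kuszmaul, A. Polak, J. Tidor, N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. ICALP, 2022.
- L. Bourtoule et al. Machine unlearning. IEEE S&P, 2021.
- Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.
- R. Chourasia, N. Shah. Forget unlearning: Towards true data-deletion in machine learning. ICML, 2023.
- A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
- R. Ge, Z. Li, W. Wang, X. Wang. Stabilized SVRG: Simple variance reduction for nonconvex optimization. COLT, 2019.
- A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: Data deletion in machine learning. NeurIPS, 2019.
- V. Gupta, C. Jung, S. Neel, A. Roth, S. Sharifi-Malvajerdi, C. Waites. Adaptive machine unlearning. NeurIPS, 2021.
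- J. Hartline, E. Hong, A. Mohr, W. Pentney, E. Rocke. Characterizing history independent data structures. Algorithmica, 2005.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. SIAM J. Comput., 2018.
- S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. ALT, 2021.
- A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
- Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
- N. Raviv, I. Tamo, R. Tandon, A. Dimakis. Gradient coding from cyclic MDS codes and expander graphs. ICML, 2018.
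- M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
- E. Ullah, R. Arora. From adaptive query release to machine unlearning. ICML, 2023.
- E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.
- M. Van Waerebeke, M. Lorenzi, G. Neglia, K. Scaman. When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323, 2025.
- Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

## A Proofs of Locating the Anchors

Write $w_v=y_v-x^*$ and $\bar w=\operatorname{avg}_vw_v$. Averaging Lemma 9(i) over the losses gives
$$\frac1{|S|}\sum_{i\in S}\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\,\mathcal E(x).\tag{1}$$

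**Proof of Lemma 1.** Let $\pi_v=\sum_{i\in S}W_{vi}$, and call shard $v$ *thin* if $\pi_v<1/4$. The indicator of $S$ has mean at least $1/2$ and variance at most $1/4$. By Lemma 8, $\pi_v$ has the same mean and variance at most $1/c$. By Chebyshev's inequality, at most a $16/c$ fraction of the shards are thin.

The function $F_v$ is $\pi_v\mu$-strongly convex and $L$-smooth, and $\|\nabla F_v(0)\|\le\pi_vG$. Apply Lemma 9(ii) to consecutive iterates, whose difference is a gradient divided by $L$. This gives
$$\|\nabla F_v(y_v)\|\le(1-\pi_v/\kappa)^\ell\,G .$$
The right side is at most $G$ for every shard, and at most $G/c$ for a shard that is not thin. The second claim follows.

Each $F_v$ has a minimizer of norm at most $R$, and gradient descent does not move away from it. Hence $\|y_v\|\le2R$ and $\|w_v\|\le3R$ for every $v$. If $v$ is not thin, strong convexity gives the sharper bound
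$$\|w_v\|\le\frac4\mu\Big(\|\nabla F_v(x^*)\|+\frac Gc\Big).$$

Since $\mathcal E(0)\le G^2/(2\mu)$, inequality (1) at $x=0$ yields
$$\operatorname{avg}_i\|\nabla f_i(x^*)\|^2\le2G^2+2\kappa G^2\le4\kappa G^2 .$$
These gradients have mean zero, so Lemma 8 gives $\operatorname{avg}_v\|\nabla F_v(x^*)\|^2\le16\kappa G^2/c$. Adding the contributions of the two kinds of shard,
$$\operatorname{avg}_v\|w_v\|^2\le32\Big(\frac{16\kappa}c+\frac1{c^2}\Big)R^2+\frac{16}c\cdot9R^2\le\frac{700\kappa R^2}c .\qquad∎$$

**Proof of Lemma 2.** The anchors have mean $\bar y$, so $\|\bar w\|\le r$. Jensen's inequality gives $r^2\le\operatorname{avg}_v\|w_v\|^2$, which with Lemma 1 proves the first bound. Lemma 8 also gives
$$r^2\le\|\bar w\|^2+\frac4c\operatorname{avg}_v\|w_v\|^2\le\|\bar w\|^2+\frac{2800\kappa R^2}{c^2}.\tag{2}$$

It remains to bound $\bar w$ under Assumption 2. Let $A_v=\nabla^2F_v(x^*)$ and $\bar A=\operatorname{avg}_vA_v$. Since $|S|\ge n/2$, we have $\bar A\succeq(\mu/2)I$. Expand
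$$\nabla F_v(y_v)=\nabla F_v(x^*)+A_vw_v+\delta_v,\qquad\|\delta_v\|\le\tfrac\rho2\|w_v\|^2 .$$
The terms $\nabla F_v(x^*)$ average to zero, so
$$\bar A\bar w=\operatorname{avg}_v\nabla F_v(y_v)-\operatorname{avg}_v(A_v-\bar A)w_v-\operatorname{avg}_v\delta_v .$$
By Lemma 1, the first term has norm at most $17G/c$, and the last has norm at most $350\kappa\beta G/c$.

For the middle term fix a unit vector $u$. Apply Lemma 8 to the vectors $\nabla^2f_i(x^*)u$, each of norm at most $L$. This gives $\operatorname{avg}_v\|(A_v-\bar A)u\|^2\le4L^2/c$. By symmetry of the Hessians and Cauchy–Schwarz,
$$\big|\langle u,\operatorname{avg}_v(A_v-\bar A)w_v\rangle\big|\le\frac{2L}{\sqrt c}\sqrt{\frac{700\kappa}c}\,R\le\frac{53\kappa^{3/2}G}c .$$
Therefore $\|\bar w\|\le(140\kappa^{3/2}+700\kappa\beta)R/c$. Substituting in (2) completes the proof. ∎

## B Proof of Exploiting Fresh Randomness

**Proof of Lemma 3.** Split the gradient estimate at a point $x$ as
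$$g=\big[\nabla f_i(x)-\nabla f_i(x^*)\big]+\big[\nabla\hat f_i(x^*)+\bar h\big].$$
The second bracket is the centered version of $\nabla\hat f_i(x^*)$. Its second moment is thus at most
$$\frac{L^2}{|S|}\sum_{i\in S}\|a_i-x^*\|^2\le2L^2r^2 .$$
Together with (1), this gives $\mathbb E\|g\|^2\le4L\,\mathcal E(x)+4L^2r^2$.

Let $D_t=\mathbb E\|x_t-x^*\|^2$ and $E_t=\mathbb E\,\mathcal E(x_t)$. The estimate is unbiased, $F$ is $\mu$-strongly convex, and $\eta_t\le1/(4L)$. Hence
$$D_{t+1}\le(1-\mu\eta_t)D_t-2\eta_tE_t+\eta_t^2(4LE_t+4L^2r^2)\le(1-\mu\eta_t)D_t-\eta_tE_t+4\eta_t^2L^2r^2 .$$

We use the weights of Lacoste-Julien et al. (2012). With $s=t+t_0$, multiplying by $(s-1)/\eta_t$ gives
$$(s-1)E_t\le\frac\mu2\big[(s-1)(s-2)D_t-s(s-1)D_{t+1}\big]+\frac{8L^2r^2}\mu .$$
The bracket telescopes over $t=0,\dots,m-1$. The weights sum to at least $m^2/2$, and $D_0\le r^2$ by Lemma 2. By convexity,
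$$\mathbb E\,\mathcal E(\hat x)\le\frac{\mu t_0^2r^2}{m^2}+\frac{16L^2r^2}{\mu m}\le\frac{80L^2r^2}{\mu m}.\qquad∎$$

## C Proofs of Hiding Losses from the Memory

A *run* specifies the finitely many coin outcomes used by a sequence of calls. Each run has positive probability, and the law of the memory is supported on the outcomes of runs.

**Proof of Lemma 4.** Consider the requester that issues the given sequence if Learn returned $\tau$, and begins with a different request otherwise. Conditioning on the given sequence is then the same as conditioning on $\tau$. Apply Definition 1. ∎

### C.1 The Hard Datasets

Replacing each loss $f(x)$ by $(G^2/\mu)f(\mu x/G)$ shows that it suffices to treat $\mu=G=1$. Set
$$K=2U,\qquad T=16U,\qquad \gamma^2=\frac{2^{-20}}{KT},\qquad \Lambda=\frac{2^{nK+5}}{\gamma^2}.$$

Choose the following disjoint sets of slots:

- *blocks* $B_1,\dots,B_K$, each of size $b=\lfloor n/(4K)\rfloor$;
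- *types* $P_1,\dots,P_T$, each of size $\lfloor n/(2T)\rfloor$, with union $P$;
- one *spare* slot.

Since $U\le n/32$, these sets fit, and
$$b\ge\frac n{8K},\qquad Ub\le\frac n8,\qquad\frac n4\le|P|\le\frac n2,\qquad |P_t|\le\frac n{32U}.$$

For $k=K,K-1,\dots,1$, define
$$N_k=2Q\,2^{nK}\Lambda^T\prod_{j>k}N_j .$$
Let $\mathbb R^d$ be the orthogonal sum of spaces $X_k$ of dimension $N_k$ and spaces $Y_k$ of dimension $N_k+T\Lambda$, for $k\in[K]$. Fix an orthonormal basis $p_{k,1},\dots,p_{k,N_k}$ of each $X_k$. Below we will choose a unit vector $q_k\in X_k$ and orthonormal vectors $e_{k,t,l}\in Y_k$, for $t\in[T]$ and $l\in[\Lambda]$.

A dataset $S(\omega,\lambda,Z_1,\dots,Z_k)$ is specified by keys $\omega\in\prod_{j\le K}[N_j]$, labels $\lambda\in[\Lambda]^T$, and sets $Z_1,\dots,Z_k\subseteq P$. Its losses are
$$f_i(x)=\begin{cases}\|x\|^2-\langle p_{j,\omega_j},x\rangle,&i\in B_j,\\[3pt]\|x\|^2-\displaystyle\sum_{j\le k:\ i\in Z_j}\langle q_j,x\rangle\langle e_{j,t,\lambda_t},x\rangle,&i\in P_t .\end{cases}$$
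The spare slot is empty, and all other slots hold $\|x\|^2$. A superscript $+$ means that the spare slot also holds $\|x\|^2$.

All Hessians have eigenvalues in $[1,3]$, and all gradients at the origin have norm at most $1$. So Assumption 1 holds. For $k=0$ the dataset does not depend on $\lambda$, and we call it $S(\omega)$. For every $\omega$, fix a memory $\sigma(\omega)$ that is possible for $S(\omega)$.

### C.2 One Memory for Many Datasets

**Lemma 5 (precise version).** *For an adaptively exact algorithm, one can choose keys $\omega^*$ and the vectors $q_k,e_{k,t,l}$, with $\langle q_k,p_{k,\omega_k^*}\rangle\ge1/2$ for all $k$, so that the following holds. For every $\lambda$ there are sets $Z_1,\dots,Z_K$, each of size at least $n/8$, such that $\sigma(\omega^*)$ is possible for $S(\omega^*,\lambda,Z_1,\dots,Z_K)$.*

**Proof.** We make the choices in the order $k=1,\dots,K$ and maintain the following statement.

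> $(I_k)$ For every $\lambda$, and every $\omega$ that agrees with $\omega^*$ in its first $k$ coordinates, there are sets $Z_1,\dots,Z_k$ of size at least $n/8$ such that $\sigma(\omega)$ is possible for $S(\omega,\lambda,Z_1,\dots,Z_k)$.

Statement $(I_0)$ holds by the choice of $\sigma(\omega)$. Assume $(I_{k-1})$.

*Choosing the vectors.* Consider all datasets $S(\omega,\lambda,Z_1,\dots,Z_{k-1})$ in which $\omega$ agrees with $\omega^*$ before coordinate $k$, with arbitrary labels and arbitrary sets $Z_j$. Empty the block $B_k$ in each of them, and call the results *reduced* datasets. They have at least $n/2$ occupied slots.

A reduced dataset does not depend on $\omega_k$, so there are at most $2^{nK}\Lambda^T\prod_{j>k}N_j$ of them. Fix one run of Learn on each. Together these runs query at most $N_k/2$ points.

Let $\Pi$ be the projection onto the subspace of $X_k$ orthogonal to all these points. Its trace is at least $N_k/2$, so some basis vector $p=p_{k,\omega_k^*}$ has $\|\Pi p\|^2\ge1/2$. This defines $\omega_k^*$. Set $q_k=\Pi p/\|\Pi p\|$, which satisfies $\langle q_k,p\rangle\ge1/2$. Choose the $T\Lambda$ orthonormal vectors $e_{k,t,l}\in Y_k$ orthogonal to the same points.

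With these choices, each product $\langle q_k,x\rangle\langle e_{k,t,l},x\rangle$ has zero value and zero gradient at every point queried in the fixed runs.

*Choosing the hidden set.* Fix $\lambda$ and $\omega$ as in $(I_k)$, and take $Z_1,\dots,Z_{k-1}$ from $(I_{k-1})$. Start with the fixed run of Learn on the corresponding reduced dataset, and then insert the $b$ losses of $B_k$.

By Lemma 4 and $(I_{k-1})$, some run of these insertions ends with the memory $\sigma(\omega)$. This run makes at most $Ub\le n/8$ queries. Let $Z_k$ consist of the slots of $P$ that it does not query. Then $|Z_k|\ge n/8$.

Now add the $k$-th product to the losses in $Z_k$, and repeat Learn and the insertions with the same coins. The answers given to Learn do not change, because the new terms vanish to first order at its query points. The answers given to Update do not change, because it queries no slot of $Z_k$. The run therefore ends with $\sigma(\omega)$ again. By exactness, $\sigma(\omega)$ is possible for $S(\omega,\lambda,Z_1,\dots,Z_k)$. This proves $(I_k)$, and $(I_K)$ is the lemma. ∎

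### C.3 The Last Request

Call $Z=(Z_1,\dots,Z_K)$ a *pattern* if every $Z_k$ has size at least $n/8$. There are at most $2^{nK}$ patterns.

**Lemma 6.** *Let $Z$ be a pattern, and let $x^*$ be the minimizer for $S^+(\omega^*,\lambda,Z)$. If $J\subseteq[T]$ and the types in $J$ contain at most $n/32$ slots in total, then*
$$\sum_{k=1}^K\sum_{t\notin J}\langle x^*,e_{k,t,\lambda_t}\rangle^2\ge\gamma^2 .$$

**Proof.** Write $p_k=p_{k,\omega^*_k}$ and $\theta_{k,t}=|Z_k\cap P_t|/n$. Let $u_k=\sum_t\theta_{k,t}e_{k,t,\lambda_t}$, so that $\|u_k\|\le1/2$. The objective is
$$F(x)=\|x\|^2-\frac bn\sum_k\langle p_k,x\rangle-\sum_k\langle q_k,x\rangle\langle u_k,x\rangle .$$
Let $\alpha_k=\langle q_k,x^*\rangle$. Stationarity in $Y_k$ shows that the $Y_k$ component of $x^*$ is $\alpha_ku_k/2$. Stationarity along $q_k$ then gives
$$\alpha_k=\frac{(b/n)\langle q_k,p_k\rangle}{2-\|u_k\|^2/2}\ge\frac b{4n}\ge\frac1{32K}.$$
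Also $\sum_{t\notin J}\theta_{k,t}\ge1/8-1/32\ge1/16$, so $\sum_{t\notin J}\theta_{k,t}^2\ge1/(256T)$ by Cauchy–Schwarz. The sum in the lemma equals $\sum_k(\alpha_k/2)^2\sum_{t\notin J}\theta_{k,t}^2$, which is at least
$$K\cdot\frac1{(64K)^2}\cdot\frac1{256T}=\gamma^2 .\qquad∎$$

The sets supplied by Lemma 5 depend on $\lambda$ and might reveal information about it. We handle this by a union bound over patterns.

**Lemma 7.** *Fix a pattern $Z$ and draw $\lambda$ uniformly. Run Update from the memory $\sigma(\omega^*)$, on the request that fills the spare slot, with oracle $S^+(\omega^*,\lambda,Z)$. Say that it succeeds if it halts within $U$ queries and $\|\hat x-x^*\|\le\gamma/2$. Then it succeeds with probability at most $2^{-nK-1}$.*

**Proof.** Stop the procedure if it attempts more than $U$ queries. Let $J$ be the set of types that it queries. These types contain at most $n/32$ slots.

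The starting memory does not depend on $\lambda$, and an answer from $P_t$ depends on $\lambda$ only through $\lambda_t$. Condition on the coins, on $J$, and on the labels of the types in $J$. Then $\hat x$ is fixed, and the other labels are uniform. Hence
$$V=\sum_k\sum_{t\notin J}\langle\hat x,e_{k,t,\lambda_t}\rangle^2$$
has conditional mean at most $\|\hat x\|^2/\Lambda$.

Success implies $\|\hat x\|\le2$, since $\|x^*\|\le1$. By Lemma 6 and the triangle inequality, it also implies $V\ge\gamma^2/4$. Markov's inequality bounds the probability of success by $16/(\gamma^2\Lambda)=2^{-nK-1}$. ∎

**Proof of Theorem 4.** *Part 1.* For each $\lambda$, let $Z(\lambda)$ be a pattern from Lemma 5. By Lemma 7 and the union bound, the last request succeeds on $S^+(\omega^*,\lambda,Z(\lambda))$ with probability at most $1/2$ when $\lambda$ is uniform. Fix a $\lambda$ for which the success probability is at most $1/2$.

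The memory $\sigma(\omega^*)$ is possible for the dataset before this request. So Update respects its budget, and by Lemma 4 its model has the law of the model returned by Learn on $S^+(\omega^*,\lambda,Z(\lambda))$. Strong convexity gives
$$\epsilon\ge\frac12\mathbb E\|\hat x-x^*\|^2\ge\frac{\gamma^2}{16}=\frac{2^{-29}}{U^2}.$$

*Part 2.* Let $\hat x(S)$ be the model published for $S$. Use the same construction with $T=\Lambda=1$, so that $\gamma^2=2^{-21}/U$, and keep the spare slot filled throughout. The bound on $|P_t|$ is not needed in this case.

In $(I_k)$, replace the conclusion by
$$\hat x\big(S^+(\omega,\lambda,Z_1,\dots,Z_k)\big)=\hat x\big(S^+(\omega)\big).$$
The induction is unchanged, except that Lemma 4 is not needed: every run of the insertions publishes the required model. We obtain a pattern $Z$ such that $S^+(\omega^*)$ and $S^+(\omega^*,\lambda,Z)$ have the same model.

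The minimizer of the first dataset is orthogonal to every $Y_k$. By Lemma 6 with $J=\emptyset$, the two minimizers are at distance at least $\gamma$. The common model is at distance at least $\gamma/2$ from one of them, so $\epsilon\ge\gamma^2/8=2^{-24}/U$. ∎

## D Losses That Are Not Strongly Convex

**Proof of Theorem 3.** Here $x^*$ minimizes $F$ over $\mathcal X$. Inequality (1) still holds for $x\in\mathcal X$, because $\langle\nabla F(x^*),x-x^*\rangle\ge0$. Constants in this section may depend on $L,G,D$.

For each shard, use Lemma 9(iii) from a fixed starting point to compute $y_v\in\mathcal X$ with
$$F_v(y_v)-\min_{\mathcal X}F_v\le GD/\sqrt c .$$
This takes $O(c^{1/4})$ steps. Store the gradients $\nabla f_i(y_v)$ for all pairs with $W_{vi}>0$, and stabilize $f_i$ with
$$h_i=\sum_vW_{vi}\nabla f_i(y_v).$$
Publish runs $m$ projected steps from a fixed $x_0\in\mathcal X$, with the estimate $g=\nabla f_i(x)-h_i+\bar h$ and a constant step size $\eta\le1/(8L)$. It returns the average of $x_1,\dots,x_m$. Exactness follows as in Section 4.4, and the cost is $O(c^{9/4}+m)$.

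*The noise at the optimum.* Let $\bar g=\operatorname{avg}_v\nabla F_v(x^*)$. This is a positive multiple of $\nabla F(x^*)$, so $\langle\bar g,y_v-x^*\rangle\ge0$. By Jensen's inequality, Lemma 9(i) and Lemma 8,
$$\begin{aligned}\operatorname{avg}_i\|h_i-\nabla f_i(x^*)\|^2&\le2L\operatorname{avg}_v\big[F_v(y_v)-F_v(x^*)-\langle\nabla F_v(x^*),y_v-x^*\rangle\big]\\&\le2L\Big(\frac{GD}{\sqrt c}+D\operatorname{avg}_v\|\nabla F_v(x^*)-\bar g\|\Big)\le\frac{6LGD}{\sqrt c}.\end{aligned}$$
The average over $S$ is therefore at most $\nu^2=12LGD/\sqrt c$. With (1), the noise $\xi=g-\nabla F(x)$ satisfies $\mathbb E\|\xi\|^2\le4L\,\mathcal E(x)+2\nu^2$.

*The stochastic phase.* Let $x'$ be the iterate after $x$. Smoothness, convexity and the optimality condition of the projection give
$$\mathcal E(x')\le\frac{\|x-x^*\|^2-\|x'-x^*\|^2}{2\eta}-\Big(\frac1{2\eta}-\frac L2\Big)\|x'-x\|^2-\langle\xi,x'-x^*\rangle .$$
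The term $\langle\xi,x-x^*\rangle$ has mean zero, and $-\langle\xi,x'-x\rangle\le\eta\|\xi\|^2+\|x'-x\|^2/(4\eta)$. In the notation of Appendix B, this yields
$$E_{t+1}\le\frac{D_t-D_{t+1}}{2\eta}+\frac12E_t+2\eta\nu^2 .$$
Sum over $t$, use $E_0\le GD$, and take $\eta=\min\{1/(8L),\,D/(\nu\sqrt m)\}$. Then
$$\mathbb E\,\mathcal E(\hat x)\le\frac{D^2}{\eta m}+\frac{GD}m+4\eta\nu^2\le\frac{8LD^2+GD}m+\frac{5\nu D}{\sqrt m}.$$
With $m=\lceil c^{9/4}\rceil$ this is $O(c^{-11/8})$. Choosing $c$ of order $\epsilon^{-8/11}$ gives error $\epsilon$ at cost $O(\epsilon^{-18/11})$. ∎

## E Tools

**Theorem 5 (Marcus, Spielman and Srivastava, 2018).** *For every $n$ and every $c\ge3$, there is a $c$-regular bipartite multigraph with $n$ vertices on each side whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{c-1}$.*

The matrix $W$ is the biadjacency matrix of this graph divided by $c$. It has norm at most $2/\sqrt c$ on vectors with mean zero. Applying this in each coordinate gives the following lemma.

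**Lemma 8.** *Let $u_1,\dots,u_n$ be vectors with mean $\bar u$. The vectors $u'_v=\sum_iW_{vi}u_i$ also have mean $\bar u$, and*
$$\operatorname{avg}_v\|u'_v-\bar u\|^2\le\frac4c\operatorname{avg}_i\|u_i-\bar u\|^2 .$$

The remaining facts are standard (Nesterov, 2004).

**Lemma 9.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth.*

(i) *For all $x,y$,*
$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big).$$

(ii) *If $\phi$ is $\alpha$-strongly convex with $\alpha\ge0$, then $x\mapsto x-\nabla\phi(x)/L$ is $(1-\alpha/L)$-Lipschitz.*

(iii) *On a closed convex set of diameter $D$, the accelerated projected gradient method deterministically finds a feasible point with suboptimality at most $\delta$ using $O(1+\sqrt{LD^2/\delta})$ gradients.*
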